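# How Fast Can Efficient Nash Equilibria Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completely uncoupled learning rules in which each player keeps a benchmark action, a benchmark payoff and one of $K$ moods, and has no clock. For fixed action sets, we bound the worst-case average welfare loss over $T$ periods, relative to the best pure Nash equilibrium, in generic games that have one. The rule of Pradelski and Young, with its noise tuned to $T$, loses $\Theta(1/\log T)$. No rule with a fixed number of moods that responds monotonically to payoffs has a better rate. Without monotonicity, and with distinct roles for the players, the least possible loss is $(\log T)^{-\Theta(K^2)}$ for three or more players and $(\log T)^{-K^{2-o(1)}}$ for two, provided that $K$ is large and $T$ is large relative to $K$. The lower bounds hold already in $2\times2$ coordination games. Among continuous welfare functions, only dictatorial ones can be maximized at a polynomial rate with a fixed number of moods.

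JEL: C72, C73

## 1. The speed of equilibrium selection

Pradelski and Young (2012) showed that players who see only their own payoffs can learn to play a welfare-maximizing pure Nash equilibrium most of the time. Each player needs just four moods, one benchmark action and one benchmark payoff. No player ever learns the sum of the payoffs. The addition takes place in the exponents of the probabilities with which the players accept new strategies.

Their theorem concerns the limit of vanishing noise, where the process is very slow. In their concluding remarks they raise the possibility that selection remains strong at moderate noise levels. More generally, one would like to know whether other acceptance functions, further moods, or a different design could select the best equilibrium quickly.

This paper determines how much can be gained. We fix the number of players and their action sets, and measure the welfare lost per period over a horizon $T$ in the worst generic game. There are three findings.

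First, the Pradelski–Young rule has the best possible rate, $1/\log T$, among rules that have a fixed number of moods and respond monotonically to payoffs. To guarantee a loss of $\delta$, any such rule needs $e^{\Omega(1/\delta)}$ periods, even in $2\times2$ games.

Second, non-monotone rules can improve the rate to any power of $1/\log T$, and no further. With $K$ moods the best power is of order $K^2$ for three or more players, and $K^{2-o(1)}$ for two. Thus $K$ moods suffice to work through about $K^2$ digits of the payoffs, although no player can count that high. The rules that achieve this give the players distinct roles.

Third, the slowness comes from comparing payoffs across players. With a fixed number of moods, a continuous welfare function can be maximized at a polynomial rate if and only if it ignores all players but one.

## 2. The learning model

Fix $n\ge2$ and finite action sets $A_i\supseteq\{0,1\}$, and let $A=\prod_iA_i$. A game is a list of payoff functions $u_i:A\to[0,1]$. It is *generic* if each $u_i$ is one-to-one. Let $\Gamma$ be the set of generic games that have a pure Nash equilibrium. From now on "equilibrium" means pure Nash equilibrium.

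*Rules.* In a rule with $K$ moods, the state of player $i$ is a triple $(m_i,\bar a_i,\bar u_i)$, where $m_i\in\{1,\dots,K\}$, $\bar a_i\in A_i$ and $\bar u_i\in u_i(A)$. In each period she draws an action, with probabilities that depend on her state, and observes her payoff. She then draws a new mood, a new benchmark action, and a decision whether to replace $\bar u_i$ by the payoff just received. The probabilities for this second draw depend on her state, action and payoff.

All these probabilities are arbitrary functions of their arguments. They may be tailored to $i$, to $A$, to the welfare function and to the horizon $T$. They may not otherwise depend on the game, and they may not depend on the date.

In a generic game we can label a benchmark payoff by the profile that produces it. Player $i$ then has a fixed set of at most $S=K|A|^2$ states, and her behavior is described by the probabilities

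$$\sigma_i(a_i\mid s)\quad\text{and}\quad\pi_i(s'\mid s,a) \tag{1}$$

of playing $a_i$ in state $s$, and of moving from $s$ to $s'$ when the profile $a$ is played. These numbers depend on the game only through $u_i$.

Our lower bounds use only the description (1). They therefore also apply to players who know their own payoff functions, observe all actions, and keep any fixed number of benchmarks.

*Monotone.* A rule is *monotone* if each probability in (1) is a nondecreasing or nonincreasing function of each single payoff $u_i(b)$, on every interval over which $i$'s ranking of the profiles stays the same.

The Pradelski–Young rule, called *log linear trial and error learning*, has four moods. A content player experiments with probability $\varepsilon$ and accepts a gain $\Delta u$ with probability $\varepsilon^{G(\Delta u)}$. A discontent player plays uniformly at random and accepts a payoff $u$ with probability $\varepsilon^{F(u)}$. All other transitions are determined by whether the current payoff is above, at, or below the benchmark. The functions $F$ and $G$ are affine and strictly decreasing, with

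$$0<F<\frac1{2n},\qquad 0<G<\frac12\qquad\text{on }[0,1]. \tag{2}$$

This rule is monotone. So are its heterogeneous and nonlinear versions in section 7 of their paper.

## 3. Discussion

Hart and Mansour (2010) proved that uncoupled procedures can need exponentially many periods to reach equilibrium. Babichenko (2014) proved the same for outcomes that are efficient and individually rational. Those bounds grow with the number of players. Here the size of the game is fixed, and the difficulty lies in the precision with which welfare must be compared. Hart and Mas-Colell (2006) and Babichenko (2012) studied which kinds of convergence finite memory permits, whereas our subject is the rate.

For log linear learning in potential games, Maddux, Ouhamma and Kamgarpour (2024) give upper bounds on the convergence time. Their exponent is inversely proportional to the larger of the desired accuracy and the gap in potential. Shah and Marden (2026) establish a different limit on completely uncoupled welfare maximization, namely its fragility to one deviant player. We know of no earlier lower bound, in terms of welfare accuracy, that covers all finite-memory rules.

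The closest mathematical antecedents are in automata theory. Freivalds (1981) compared two integers with a finite automaton by racing events of exponentially small probability, much as log linear acceptance compares welfare levels. Greenberg and Weiss (1986) showed that his problem requires exponential time. Dwork and Stockmeyer (1990) generalized this by rounding transition probabilities on a logarithmic scale and counting the possible results. Our general lower bound adapts their argument.

Our constructions use Freivalds's race and the familiar device of signalling through payoff changes (see Babichenko, 2012). For two players they also use the sphere construction of Behrend (1946), in the manner of Ruzsa and Szemerédi (1978). The main new step is to show that the quadratic exponent produced by the counting argument can be attained, or nearly attained in the case of two players.

## 4. Statement of the main results

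*Welfare.* Until section 8, the welfare of a profile is $W(a)=\frac1n\sum_iu_i(a)$. Let $W^*$ be the largest welfare of an equilibrium.

*Loss.* The *shortfall* of a profile is $\ell(a)=W^*-W(a)$ if $a$ is an equilibrium, and $\ell(a)=1$ otherwise. The *loss* of a rule at horizon $T\ge3$ is

$$L_T=\sup\ \mathbb E\Big[\frac1T\sum_{t=1}^T\ell(a^t)\Big],$$

where the supremum is over games in $\Gamma$ and initial states. Let $L(K,T)$ be the infimum of $L_T$ over all rules with $K$ moods.

The letters $c$ and $C$ denote positive constants, small and large respectively, whose values may differ between occurrences. They may depend on $A$, the welfare function, $F$ and $G$. They never depend on $K$, $T$ or the payoffs.

**Theorem 1.** *Let $n\ge2$.*

*i) Every monotone rule with $K$ moods satisfies*
$$L_T\ge\frac{c}{K^{n+2}\log(KT)}.$$

*ii) Fix affine, strictly decreasing $F$ and $G$ satisfying (2). There is $\kappa>0$ such that log linear trial and error learning with $\varepsilon=T^{-\kappa}$ satisfies $L_T\le C/\log T$.*

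**Theorem 2.**

*i) If $n\ge2$, then for all $K\ge1$ and $T\ge3$,*
$$L(K,T)\ge(2K\log T)^{-CK^2}.$$

*ii) If $n\ge3$ and $C\le K\le c\sqrt{\log T}$, then*
$$L(K,T)\le\big(K^2/\log T\big)^{cK^2}.$$

*iii) If $n=2$ and $C\le K\le(\log T)^{1/10}$, then*
$$L(K,T)\le(\log T)^{-K^2\exp(-C\sqrt{\log K})}.$$

In particular, for $n\ge3$ and $C\le K\le(\log T)^{1/3}$,

$$L(K,T)=(\log T)^{-\Theta(K^2)}.$$

Theorem 2 also shows how fast memory must grow if the loss is to be polynomially small. A loss of $T^{-\gamma}$, for fixed $\gamma>0$, requires $\Omega(\sqrt{\log T/\log\log T})$ moods. For $n\ge3$ and some $\gamma>0$, it is achieved with $O(\sqrt{\log T})$ moods.

The lower bounds hold from every initial state. They remain true if disequilibrium profiles are charged only $W^*-W(a)$, and in the games we construct the best equilibrium maximizes welfare over all profiles. Hence they also apply to rules that seek the welfare optimum without regard to equilibrium, such as that of Marden, Young and Pao (2014).

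## 5. An example

Let $x,y\in[0.6,0.9]$, and consider the game

| | 0 | 1 |
|---|---|---|
| **0** | $x,\ 0.5$ | $0.1,\ 0.1$ |
| **1** | $0.2,\ 0.2$ | $0.5,\ y$ |

Both diagonal profiles are strict equilibria. The better one is determined by the sign of $x-y$, but only the row player sees $x$ and only the column player sees $y$. Under the Pradelski–Young rule the logarithm of the long-run odds between the two equilibria is, up to a bounded error, proportional to $(x-y)\log(1/\varepsilon)$. This suggests that a gap $\delta$ calls for $\varepsilon=e^{-\Omega(1/\delta)}$.

Here, informally, is why other rules face a similar limit. The number $x$ affects play only through the row player's $O(K^2)$ probabilities. Probabilities far below $1/T$ do not matter over $T$ periods, and neither do small relative changes in a probability. For fixed $K$, each probability therefore has only about $\log T$ distinguishable levels. Together they distinguish at most $(\log T)^{O(K^2)}$ values of $x$. If all of them move monotonically with $x$, they distinguish only $O(\log T)$ values.

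To approach the first of these bounds, a rule must devote a separate transition probability to each of about $K^2$ digits of $x$. The main difficulty is to keep track of which digit is being examined.

## 6. Proof of theorem 1

We use the Markov chain tree formula (Freidlin and Wentzell, 1984). A *$z$-tree* is a spanning tree on the state space with all edges directed towards $z$. If a finite chain has a single closed class, the stationary probability of $z$ is proportional to the sum, over all $z$-trees, of the product of the transition probabilities on the edges.

Fix a rule, a horizon $T$ and an initial state. Put

$$N=S^n,\qquad E=2|A|S^2,\qquad\Lambda=\log(40\,TS|A|).$$

*Signature.* We *smooth* player $i$ by mixing each of her distributions in (1) with the uniform distribution, giving the latter weight $1/(40T)$. Her *signature* is the vector of logarithms of the smoothed probabilities. It depends only on $u_i$. It has at most $E$ coordinates, each in $[-\Lambda,0]$. Two signatures are *close* if they differ by at most $1/(10N)$ in every coordinate.

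**Lemma 1.** *Suppose that two generic games differ only in player $i$'s payoffs, and that her two signatures are close. Then no profile $\alpha$ has expected frequency, over the first $T$ periods, at least $19/20$ in one game and at most $1/20$ in the other.*

**Proof.** Suppose that $\alpha$ is such a profile. Smooth player $i$ in both games. She makes $2T$ draws in $T$ periods, so each smoothed process can be coupled to agree with the original with probability at least $19/20$. The two expected frequencies become at least $0.9$ and at most $0.1$.

Let $\lambda=2/T$, and give period $t\ge1$ the weight $\lambda(1-\lambda)^{t-1}$. Each weight is at most $2/T$, and the periods after $T$ have total weight at most $e^{-2}<0.14$. The expected weighted frequency of $\alpha$ is therefore at least $0.66$ in the first game and at most $0.34$ in the second.

The joint state follows the chain

$$P(s,s')=\sum_{a\in A}\prod_k\sigma_k(a_k\mid s_k)\,\pi_k(s'_k\mid s_k,a).$$

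Let $Q$ be the chain that returns to the initial state with probability $\lambda$ and otherwise follows $P$. It has a single closed class. Its stationary distribution $\mu$ is the weighted average of the distributions of the states $s^t$ under $P$. Hence the expected weighted frequency of $\alpha$ is

$$\sum_s\mu(s)\prod_k\sigma_k(\alpha_k\mid s_k). \tag{3}$$

Each term of $P(s,s')$ contains two of $i$'s probabilities. Corresponding entries of $Q$ in the two games are thus within a factor $e^{2/(10N)}$. A tree has fewer than $N$ edges, so the tree sums are within a factor $e^{1/5}$, and the stationary probabilities are within a factor $e^{2/5}$. The two values of (3) are therefore within a factor $e^{1/2}<1.7$. But $0.66/0.34>1.9$, a contradiction. □

*Overlap.* Regard $W$ as a continuous function of the payoff vector. It has the *overlap property* if there are players $i\ne j$ and closed segments $I,J\subset(0,1)^n$, parallel to the $i$th and $j$th axes respectively, such that $W(I)\cap W(J)$ has nonempty interior. Average welfare has this property, as one sees by taking two segments that cross at the center of the cube.

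**Lemma 2.** *Suppose that $W$ has the overlap property. There are a closed interval $H$ of positive length and games $\mathcal G(x,y)\in\Gamma$, for $x,y\in H$, such that:*

*i) the only equilibria are $\alpha=(0,\dots,0)$ and $\beta=(1,\dots,1)$, and $W(\alpha)=x$, $W(\beta)=y$;*

*ii) $x$ affects only the payoff $u_i(\alpha)$, and $y$ affects only $u_j(\beta)$.*

*For average welfare, $u_i(\alpha)$ increases with $x$, and $i$'s ranking of the profiles does not depend on $x$.*

**Proof.** By continuity we may translate $I$ slightly so that $I$ and $J$ differ in every coordinate other than $i$ and $j$. At most one point of $I$ has the same $i$th coordinate as $J$, and at most one point of $J$ has the same $j$th coordinate as $I$. Choose $H\subset W(I)\cap W(J)$ so as to exclude the values of $W$ at these points.

Let the payoff vector at $\alpha$ be a point of $I$ with welfare $x$, and let the payoff vector at $\beta$ be a point of $J$ with welfare $y$. No player is indifferent between $\alpha$ and $\beta$.

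Choose $\zeta>0$ so that $3\zeta$ is below every coordinate of every point of $I\cup J$. At the remaining profiles $a$, give player $k$ fixed, distinct payoffs that lie in

- $(0,\zeta)$ if $a_k\notin\{0,1\}$;
- $(\zeta,2\zeta)$ if $a_k\in\{0,1\}$ and $a_k\ne a_{k+1}$;
- $(2\zeta,3\zeta)$ if $a_k=a_{k+1}\in\{0,1\}$.

Indices are taken modulo $n$. The game is generic, and $\alpha$ and $\beta$ are strict equilibria. At any other profile, either someone gains by moving into $\{0,1\}$, or all actions lie in $\{0,1\}$ and some player $k$ gains by matching player $k+1$.

For average welfare, $u_i(\alpha)$ is an increasing affine function of $x$ that never equals another of $i$'s payoffs on $H$. This gives the last assertion. □

**Lemma 3.** *If player $i$'s signatures at two points $x<x'$ of $H$ are close, then $L_T\ge(x'-x)/40$.*

**Proof.** Let $y=(x+x')/2$. In $\mathcal G(x',y)$ every profile other than $\alpha$ has shortfall at least $(x'-x)/2$. In $\mathcal G(x,y)$ the profile $\alpha$ has shortfall $(x'-x)/2$. By lemma 1, in one of these games such a shortfall is incurred with expected frequency greater than $1/20$. □

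**Proof of theorem 1(i).** Let $M=\lceil10NE\Lambda\rceil$, and take $M+1$ equally spaced points of $H$, including its endpoints. For a monotone rule, each coordinate of $i$'s signature is monotone on $H$. The absolute changes, summed over all coordinates and all $M$ consecutive pairs of points, therefore total at most $E\Lambda$. Some consecutive pair has close signatures, and lemma 3 gives $L_T\ge|H|/(40M)$. Finally, $M\le CK^{n+2}\log(KT)$. □

**Proof of theorem 1(ii).** We make the analysis of Pradelski and Young uniform in the payoffs. The benchmarks of discontent players have no effect on play, so we omit them from the state. The *resistance* of a transition is the exponent of $\varepsilon$ in the leading term of its probability. Let $\rho(z)$ be the least total resistance of a $z$-tree. For a state that is recurrent when $\varepsilon=0$, this is the stochastic potential of its class (Young, 1993, appendix).

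We use the following results, which apply to all generic games. They are lemmas 1 and 5 and equations (24)–(25) in the discussion paper version of Pradelski and Young (2012). When $\varepsilon=0$, the recurrent states are all absorbing. They are the all-discontent state $z_d$ and the states $z_a$, $a\in A$, in which every player $i$ is content with benchmarks $a_i$ and $u_i(a)$. When $\varepsilon>0$, the state $z_d$ is accessible from every state. Moreover,

$$\rho(z_a)=\rho(z_d)+\sum_iF(u_i(a))-\begin{cases}2&\text{if $a$ is an equilibrium,}\\1+G(\Delta_a)&\text{otherwise,}\end{cases} \tag{4}$$

where $\Delta_a$ is the largest gain from a unilateral deviation at $a$.

Let $f_0>0$ be the least value taken by $F$ or $G$ on $[0,1]$, and let $-\varphi$ be the slope of $F$. Assume that $\varepsilon^{f_0}\le1/2$. Then the factors $1-\varepsilon$, $1-\varepsilon^F$ and $1-\varepsilon^G$ lie in $[1/2,1]$. Every positive transition probability thus lies between $c\varepsilon^r$ and $C\varepsilon^r$, where $r\le2n$ is its resistance.

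Let $\mu$ be the stationary distribution and let $a^*$ be a best equilibrium. The number of trees is bounded, so the tree formula gives

$$\mu(z)\le\mu(z)/\mu(z_{a^*})\le C\varepsilon^{\rho(z)-\rho(z_{a^*})}.$$

By (2) and (4), it follows that $\mu(z_a)\le C\varepsilon^{n\varphi\ell(a)}$ for each equilibrium $a$. It also follows that $z_d$ and the other states $z_a$ have probability at most $C\varepsilon^{f_0}$.

Each of the states $z_d,z_a$ is left with probability at most $C\varepsilon^{f_0}$ per period. From any other state a zero-resistance path leads to one of them, so excursions have bounded expected length. The other states therefore have total stationary probability at most $C\varepsilon^{f_0}$. In state $z_a$, the profile $a$ is played with probability at least $1-n\varepsilon$. Hence the stationary expected shortfall is at most

$$C\varepsilon^{f_0}+C\max_{x\ge0}x\,\varepsilon^{n\varphi x}\le\frac C{\log(1/\varepsilon)}.$$

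From every state, $z_d$ is reached within a bounded number of periods with probability at least $c\varepsilon^{C_1}$, for a constant $C_1$. Its expected hitting time is thus at most $C\varepsilon^{-C_1}$. Since $0\le\ell\le1$, the expected total shortfall over $T$ periods from any state differs from that from $z_d$ by at most this amount. Comparing an arbitrary start with a stationary start gives

$$L_T\le\frac C{\log(1/\varepsilon)}+\frac{C\varepsilon^{-C_1}}T.$$

Take $\varepsilon=T^{-1/(2C_1)}$. The finitely many $T$ for which $\varepsilon^{f_0}>1/2$ are covered by enlarging $C$. □

## 7. Proof of theorem 2

**Proof of theorem 2(i).** Divide $[-\Lambda,0]$ into $\lceil10N\Lambda\rceil$ equal intervals. This sorts the signatures into at most $M=\lceil10N\Lambda\rceil^E$ classes, and any two signatures in one class are close. Among $M+1$ equally spaced points of $H$, including its endpoints, two have signatures in the same class. Lemma 3 gives

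$$L_T\ge\frac{|H|}{40M}\ge(2K\log T)^{-CK^2}.\qquad□$$

For the upper bounds we first reduce the problem to comparing two profiles. We then compare profiles one digit at a time. Last, we show how to store the position of the current digit.

*Programs.* From now on, every player overwrites her benchmarks with her latest action and payoff in every period. By genericity, from the second period onwards everyone can tell whether the profile has just changed.

A *program* is a rule that all players begin together in designated starting moods, with benchmarks taken from the preceding period. It proceeds in steps of three periods, which are of two kinds.

- In an *announcement*, a designated player sends one bit by changing or repeating her action while the others repeat theirs. Everyone then repeats twice.
- In a *reading* of $(a,b)$, the players play $a,b,b$. In the middle period, player $i$ holds the benchmark $u_i(a)$ and receives $u_i(b)$. She can therefore make a random change of mood that depends on both numbers.

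A variable is *public* if everyone keeps a copy of it in her mood. Public variables determine which step comes next. When the program halts, the players play its output profile indefinitely. Note that a program never produces three consecutive changes of profile.

**Lemma 4.** *Suppose that in every game in $\Gamma$ a program with $K'$ moods halts in expected time at most $\tau$, and that its output has expected shortfall at most $\delta$. Then there is a rule with $20K'$ moods such that*
$$L_T\le\delta+C(\tau+1)/\sqrt T.$$

**Proof.** Each player counts consecutive changes of profile, up to a maximum of three. Player 1 also has an *alarm* with phases $0,\dots,4$. It moves from phase 0 to phase 1 with probability $T^{-1/2}$, independently of everything else. It then passes through phases $2,3,4,0$ in successive periods.

In phases 1–3, player 1 changes her action. Apart from this, any player whose count is three repeats her action. If she then sees no change, she returns to the program's starting mood. In all other circumstances players follow the program, which we extend arbitrarily to unexpected observations.

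Consider an alarm that begins after period 1. Whatever the state, all counts equal three at the end of phase 3. In phase 4 everyone repeats, and so everyone restarts. The program then runs undisturbed until the next alarm.

The first such alarm ends by period $\sqrt T+8$ in expectation. The expected number of alarms up to period $T$ is at most $\sqrt T+1$. Each takes four periods and starts a run of expected length at most $\tau$. In every remaining period the output of a run is played. The alarm dates are independent of the program's random draws, so outputs contribute an expected shortfall of at most $\delta$ per period. Adding these contributions proves the lemma. □

*The main program.* The players go through the profiles in a fixed order. They test each profile for equilibrium by reading it against every unilateral deviation, after which the deviator announces whether she gained. The first equilibrium found becomes the incumbent. Each later equilibrium $b$ is compared with the incumbent $a$, and the winner becomes the incumbent. The last incumbent is the output. Apart from the comparisons, this takes bounded time and a bounded number of moods.

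A comparison has *accuracy* $\delta$ if, with probability at least $1-\delta$, the winner's welfare is at least $\max\{W(a),W(b)\}-\delta$. If all comparisons have accuracy $\delta$, the output has expected shortfall at most $2|A|\delta$.

*Pointer.* A *pointer* of length $D$ and efficiency $h$ is a way of storing a number $p\in\{1,\dots,D\}$ jointly in the players' moods, together with three subprograms.

- *Reset* sets $p=1$, whatever was stored before.
- *Advance* replaces $p$ by $p+1$, or reports publicly that $p$ was $D$.
- *Probe* is carried out by any designated player $i$, with any function $f:\{1,\dots,D\}\to[0,1]$ determined by $u_i(a)$, $u_i(b)$ and the public variables. It succeeds with probability exactly $hf(p)$, and its result is public. A successful probe leaves $p$ intact.

The pointer is *safe* if a failed probe also leaves $p$ intact.

**Lemma 5.** *There is a constant $c_0\in(0,1]$ with the following property. Suppose that a pointer has length $D\le K^2$ and efficiency $h\ge1/K$, uses at most $c_0K$ moods per player, and has subprograms lasting at most $K^3$ periods. Then for every integer $B\ge n$,*

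$$L(K,T)\le CB^{-D}+T^{-1/2}\exp(CK^4B\log B). \tag{5}$$

*If the pointer is safe, $K^4$ can be replaced by $K^2$.*

**Proof.** To compare $a$ with $b$, put

$$v_i=\frac1n\Big(1+\frac{u_i(b)-u_i(a)}2\Big)\in(0,1),\qquad\text{so that}\qquad\sum_iv_i=1+\frac{W(b)-W(a)}2.$$

Let $d_i(1),\dots,d_i(D)$ be the base-$B$ digits of $\lfloor B^Dv_i\rfloor$, least significant first, and let $X(p)=\sum_id_i(p)$. When these $n$ integers are added, the carries are

$$q_0=0,\qquad q_p=\lfloor(X(p)+q_{p-1})/B\rfloor\in\{0,\dots,n-1\}.$$

Declare $b$ the winner if $q_D\ge1$, and $a$ otherwise. In the first case $\sum_iv_i\ge1$, so $W(b)\ge W(a)$. In the second case $\sum_iv_i<1+nB^{-D}$, so $W(b)-W(a)<2nB^{-D}$.

The carry $q_p$ is determined by $q_{p-1}$ and the answers to the questions

$$\text{is }X(p)\ge\theta\,?\qquad\text{for }\theta=kB-q,\quad1\le k\le n-1,\quad0\le q\le n-1.$$

The players ask all these questions, for $p=1,\dots,D$, in a fixed order. They publicly store the pair $(k,q)$, the current carry, and the answers for the current $p$. They never store a digit. The whole rule, including the device of lemma 4, thus multiplies the pointer's number of moods by a constant. This determines $c_0$.

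Let $\eta=B^{-2D}$. A *trial* of the question $(p,\theta)$ starts with player 1 announcing a fair random bit. Each player $i$ then probes in turn, using

$$f(\cdot)=\eta^{2(B-d_i(\cdot))}\ \text{ if the bit is 1},\qquad f\equiv\eta^{(2(nB-\theta)+1)/n}\ \text{ if the bit is 0}.$$

The trial fails as soon as a probe fails. Otherwise it succeeds, and its answer is yes if the bit is 1 and no if the bit is 0. The probabilities of the two answers are, respectively,

$$\tfrac12h^n\eta^{2(nB-X(p))}\qquad\text{and}\qquad\tfrac12h^n\eta^{2(nB-\theta)+1}.$$

Their ratio is $\eta^{2(\theta-X(p))-1}$. This is at least $1/\eta$ if $X(p)\ge\theta$, and at most $\eta$ otherwise. Conditional on success, the answer is therefore wrong with probability at most $\eta$. The probability of success is at least $\omega=\frac12h^n\eta^{2nB}$, and

$$\log(1/\omega)\le CK^2B\log B.$$

If the pointer is safe, the players repeat each trial until it succeeds. A comparison then takes at most $n^2D/\omega$ trials in expectation.

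Otherwise they reset the pointer after any failure and begin the addition again. This takes at most $n^2D\,\omega^{-n^2D}$ trials in expectation. The list of questions does not depend on the answers. Conditioning on the success of every trial in a pass therefore leaves each answer with the conditional distribution just computed.

In both cases, the probability that any of the answers used is wrong is at most $n^2D\eta\le n^2B^{-D}$. So the comparison has accuracy $n^2B^{-D}$. Each trial, together with any advance or reset that follows it, lasts at most $CK^3$ periods. The expected duration of the main program is thus at most $\exp(CK^2B\log B)$ for a safe pointer, and at most $\exp(CK^4B\log B)$ in general. Lemma 4 completes the proof. □

It remains to build a pointer of length about $K^2$, when a player can hold only about half of the bits of $p$. The prober will hold one half and guess the other. The whole of $p$ then appears in her transition, though never in her mood, and the guess is checked afterwards.

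**Lemma 6.** *If $n\ge3$, then for every $r\ge1$ there is a safe pointer with $D=4^r$ and $h=2^{-r}$. It uses at most $C2^r$ moods, and its subprograms last at most $Cr$ periods.*

**Proof.** Each player's mood contains a binary string of length at most $r$, which has fewer than $2^{r+1}$ possible values. Identify $p$ with a pair $(g_1,g_2)$ of $r$-bit strings, in lexicographic order. Between subprograms, players 1 and 2 hold $g_1$ and $g_2$, and the other strings are empty. Reset is immediate. To advance, player 2 increments her string and announces whether it overflowed. If it did, player 1 does the same.

An $r$-bit string can be *copied* to a player whose string is empty. In each round the holder announces her first bit and moves it to the end of her string. The receiver appends this bit and announces whether she now has $r$ bits. When she does, the holder's string is back in its original position.

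Similarly, a player can *check* her $r$-bit string against another player's, erasing her own in the process. The holder announces and rotates as before. The checker compares each announced bit with her own first bit, deletes the latter, and announces whether her string is empty. One further bit records whether a mismatch has occurred. Neither operation needs a separate counter for the rounds.

A probe by player $i$ goes as follows. If $i\in\{1,2\}$, she first copies her string to player 3 and erases it. Now $g_1$ and $g_2$ are held by two players other than $i$, and $g_1$ is copied to $i$.

During a reading of $(a,b)$, player $i$ makes a single random transition. She replaces $g_1$ by a uniformly random $r$-bit string $g$, and raises a flag with probability $f(g_1,g)$. She then checks $g$ against $g_2$, and announces success if they agree and the flag is raised. This has probability $2^{-r}f(g_1,g_2)$.

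Whatever the result, the two holders still have $g_1$ and $g_2$. A string lent to player 3 is copied back, and player 3 erases it. □

**Proof of theorem 2(ii).** Take the largest $r$ for which lemma 6 uses at most $c_0K$ moods. For large $K$ the hypotheses of lemma 5 hold, and $D\ge cK^2$.

Put $Y=(\log T)/K^2$ and $B=\lceil\sqrt Y\rceil$. By the hypothesis on $K$, we may assume that $Y$ exceeds any given constant. Then $B\ge n$ and $CK^2B\log B\le\frac14\log T$. The second term in the safe version of (5) is therefore at most $T^{-1/4}$, which is at most $B^{-D}$. Hence

$$L(K,T)\le CB^{-D}\le Y^{-D/4}.\qquad□$$

With two players there is nobody to hold a spare copy of the half that the prober overwrites. We need an encoding in which a wrong guess can be detected and a right guess can be undone.

**Lemma 7.** *If $n=2$, then for every $r\ge2$ there is a pointer with*
$$2^{2r^2-3r}\le D\le2^{2r^2},\qquad h\ge2^{-r^2}.$$
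*It uses at most $2^{r^2+Cr}$ moods, and its subprograms last at most $Cr^2\,2^{2r^2}$ periods.*

**Proof.** Let $m=2^r$ and $V=\{0,\dots,m-1\}^r$. The squared Euclidean norm takes at most $rm^2$ values on $V$. Hence some sphere $Z=\{z\in V:\|z\|^2=R\}$ has at least $m^r/(rm^2)\ge2^{r^2-3r}$ points. The pointer values are the pairs $(y,z)\in V\times Z$, in lexicographic order.

Each player's mood contains a vector in $\{0,\dots,3m-1\}^r$. Between subprograms, player 1 holds $y+z$ and player 2 holds $y$. There is also a bounded number of public integer variables, each of size at most $Crm^2$. The number of moods is thus at most $(3m)^r2^{O(r)}\le2^{r^2+Cr}$.

Any one coordinate can be made public by $O(r)$ announcements. Working one coordinate at a time, the players can therefore do each of the following in $O(r^2)$ periods:

- exchange their vectors;
- compute the squared distance between their vectors;
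- replace one vector by the midpoint of the two, when this is integral;
- replace $(y,z)$ by its lexicographic successor in $V\times V$, or detect that there is none.

To advance, they repeat the last operation until the squared distance is $R$ or the list is exhausted. To reset, each writes down a fixed vector.

Consider a probe by player 1, who holds $w=y+z$. During a reading of $(a,b)$ she makes a single random transition. She draws $z'$ uniformly from $Z$, replaces $w$ by $w+z'$, and raises a flag with probability $f(w-z',z')$. This probability is taken to be zero if $w-z'\notin V$. The squared distance between the two players' vectors is now

$$\|z+z'\|^2=4R-\|z-z'\|^2,$$

which equals $4R$ exactly when $z'=z$. The players compute it, and player 1 announces success if it equals $4R$ and her flag is raised. This has probability $f(y,z)/|Z|$, so $h=1/|Z|$.

After a success the two vectors are $y+2z$ and $y$. Player 1 recovers $y+z$ by taking the midpoint. For a probe by player 2, the players exchange vectors first, and exchange them again after a success. □

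**Proof of theorem 2(iii).** Take the largest $r$ with $2^{r^2+Cr}\le c_0K$, where $C$ is the constant in lemma 7. For large $K$ the hypotheses of lemma 5 hold. Since $r$ is maximal and $r\le\sqrt{\log_2K}$,

$$D\ge K^2\exp(-C\sqrt{\log K}).$$

Let $B=\lceil\sqrt{\log T}\rceil$. The hypothesis on $K$ forces $T$ to be large and gives $K^4\le(\log T)^{2/5}$. Hence $CK^4B\log B\le\frac14\log T$. As before, (5) yields $L(K,T)\le CB^{-D}\le(\log T)^{-D/4}$, which is the stated bound after adjusting $C$. □

## 8. Other welfare functions

Now let $W:[0,1]^n\to[0,1]$ be any continuous function of the payoff vector. Examples are a weighted average, the Nash product and the minimum payoff. Define $W^*$, the shortfall and $L(K,T)$ as before. Call $W$ *dictatorial* if it depends on at most one coordinate.

**Theorem 3.** *Let $n\ge2$ and let $W$ be continuous.*

*i) If $W$ is dictatorial, there is a $K$, depending only on $A$, such that $L(K,T)\le C/\sqrt T$ for all $T\ge3$.*

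*ii) Otherwise $L(K,T)\ge(2K\log T)^{-CK^2}$ for all $K\ge1$ and $T\ge3$.*

**Proof.** If $W$ is dictatorial, two profiles can be compared exactly with one reading and one announcement by the dictator. The main program then has bounded duration and zero shortfall, and lemma 4 gives (i).

The proof of theorem 2(i) used only continuity and the overlap property. For (ii) it therefore suffices to show that a continuous $W$ without the overlap property is dictatorial.

Let $U_k$ be the union of the interiors of the intervals $W(I)$, over all closed segments $I\subset(0,1)^n$ parallel to the $k$th axis. Since the overlap property fails, the sets $U_k$ are pairwise disjoint. We may assume that $W$ is not constant. Then for some coordinate $i$ there are points of the open cube with

$$w=W(s,v)\ne W(t,v)=w',$$

where $s,t$ are values of coordinate $i$ and $v$ lists the other coordinates. Let $v'$ differ from $v$ in a single coordinate $j$, and put $x=W(s,v')$ and $x'=W(t,v')$. Writing $\chi[p,q]=\mathbf 1_{(-\infty,q)}-\mathbf 1_{(-\infty,p)}$, we have the identity

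$$\chi[w,w']-\chi[x,x']=\chi[w,x]-\chi[w',x'].$$

By the intermediate value theorem, the left side vanishes almost everywhere outside $U_i$, and the right side vanishes almost everywhere outside $U_j$. So both sides vanish almost everywhere. Since $w\ne w'$, this forces $x=w$ and $x'=w'$.

Changing one coordinate at a time, we conclude that $W(s,\cdot)$ and $W(t,\cdot)$ are constant. For any other $s'\in(0,1)$, the value $W(s',v)$ differs from at least one of $w$ and $w'$. The same argument then shows that $W(s',\cdot)$ is constant. Thus $W$ depends only on coordinate $i$ in the open cube, and by continuity in the closed cube. □

In a generic game, the equilibrium that player 1 likes best is not Pareto dominated by any other equilibrium. By part (i), a Pareto undominated equilibrium can therefore be learned at a polynomial rate with a fixed number of moods. The logarithmic barrier appears as soon as the criterion takes account of two players' payoffs.

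## 9. Concluding remarks

No choice of noise level or of monotone acceptance functions makes log linear trial and error learning select the best equilibrium quickly in all $2\times2$ coordination games. With suitably tuned noise, it already has the best worst-case rate available to monotone rules with a fixed number of moods. This does not exclude fast convergence to an approximate equilibrium, or fast selection in classes of games with large welfare gaps.

The rules of section 7 serve to establish the limits of the model. They rely on exact payoffs, generic games, known action sets and assigned roles, and we have not optimized their dependence on the size of the game. The absence of a clock matters for the lower bounds, since a free clock could serve as the pointer.

One gap remains in the order of the exponent. For two players it lies between $K^2e^{-C\sqrt{\log K}}$ and $CK^2$. We do not know whether two players can attain a quadratic exponent, as three can.
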